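# Optimal Error Bounds for Private Gaussian Graphical Models via Stable Debiasing and Randomized Pruning

Claude

*Autonomous unpublished manuscript*

## Abstract

In this paper, we determine the sample complexity of learning a sparse Gaussian graphical model under $(\varepsilon,\delta)$-differential privacy, up to logarithmic factors. Suppose the $d\times d$ precision matrix is well conditioned and has at most $k$ nonzero entries per row. For spectral error $\alpha$ and polynomially small $\delta$,
$$\tilde\Theta\left(\frac{\min\{k^2,d\}}{\alpha^2}+\frac{k\sqrt d}{\alpha\varepsilon}\right)$$
samples are necessary and sufficient, for every $1\le k\le d$. Our estimator runs in polynomial time. Earlier tools give a privacy term of order $\min\{k^{3/2}\sqrt d,\ d^{3/2}\}/(\alpha\varepsilon)$. The main ingredient is a debiased estimate of the precision matrix whose entries are as insensitive to one sample as those of a sample covariance, on datasets that pass an efficient private test. We release this estimate by randomly pruning its entries. We also recover the graph itself with only logarithmic dependence on $d$.

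## 1 Introduction

Gaussian graphical models describe conditional dependence among many variables through a sparse precision matrix $\Omega=\Sigma^{-1}$. They are routinely fitted to genomic and clinical records, where the published model should not reveal any individual. Without privacy, about $k^2\log d/\alpha^2$ samples give spectral error $\alpha$ (Ren et al., 2015; Cai, Liu and Zhou, 2016). To our knowledge, the optimal rate under differential privacy has remained open. There are two obstacles. First, $\Sigma$ is generally dense, and the entries of $\Omega$ are not averages over the samples, so clipping the samples does not adequately control their sensitivity. Second, at the optimal sample size many edges are too weak to be located privately, yet discarding them can cause a large spectral error.

The second obstacle was recently overcome for sparse *covariance* matrices. Kumar et al. (2026) placed the privacy cost between $k\sqrt d$ and $k^{3/2}\sqrt d$, and Z. Zhang (2026) attained $k\sqrt d$. That problem comes with an accurate statistic, the truncated sample covariance, whose entries move by only $\tilde O(1/n)$ when one sample changes.

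We construct such a statistic for the precision matrix. We fit each column with a Huber loss and apply a debiasing correction. The corrected estimate is almost stationary in the fitted columns, so their movement cancels to first order. We then release it through a nearly unbiased random pruning, which makes the $k$ errors in a row accumulate like $\sqrt k$.

**Contributions.** We give an entrywise accurate estimator of $\Omega$ with certified entrywise sensitivity $\tilde O(1/n)$ (Lemmas 4.1 and 4.2). Pruning it gives the optimal private rate for $k\le\sqrt d$ (Theorem 5.2), and thresholding it recovers the graph (Corollary 5.3). For $k>\sqrt d$, we correct the remaining bias using private sketches of the residual (Theorem 6.1). Matching lower bounds complete the characterization (Theorem 7.2).

## 2 Related Works

### 2.1 Precision Matrices and Private Estimation

Meinshausen and Bühlmann (2006) learn the graph by nodewise regression. Ren et al. (2015) and Cai, Liu and Zhou (2016) obtain non-private minimax rates. Liu and Luo (2015) study the columnwise objective that we modify, and Janková and van de Geer (2015) use the unclipped form of our debiasing formula for confidence intervals.

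Under privacy, Wang, Huai and Xu (2018) estimate sparse precision matrices by output and covariance perturbation. Perturbing the whole covariance of Gaussian data puts noise of order $d/(n\varepsilon)$ on every entry. Estimators that ignore sparsity have privacy term $d^{3/2}/(\alpha\varepsilon)$ (Kamath et al., 2019; Brown, Hopkins and Smith, 2023). One can also run the private sparse regression of Cai, Wang and Zhang (2021) at every node with budget about $\varepsilon/\sqrt d$. Passing from its columnwise errors to the spectral norm gives $k^{3/2}\sqrt d/(\alpha\varepsilon)$. We improve the better of these two terms by $\min\{\sqrt k,d/k\}$, which can be as large as $d^{1/3}$. H. Zhang et al. (2020) treat discrete Markov random fields.

### 2.2 Stability and Pruning Techniques

Dwork and Lei (2009) introduce propose-test-release. Smith and Thakurta (2013) test the stability of the Lasso, and Brown, Hopkins and Smith (2023) build low-sensitivity scores from a ladder of outlier thresholds. We use all three ideas.

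Achlioptas and McSherry (2007) sparsify matrices by sampling entries in proportion to their squares. Guha, Dubey and Huo (2023) delete a weight $y$ with probability of the form $\exp(-y^2/\sigma^2)$ and bound the spectral error using independence of the entries. Algorithm 2 has a deletion probability of this form, and its error bound also rests on independence. Cohen et al. (2021) and Harrison and Manurangsi (2026) study private release probabilities for weighted keys. Applied to the truncated sample covariance, Algorithm 2 would recover the rate of Z. Zhang (2026), and we claim no novelty for that consequence.

Section 6 combines noisy power iteration (Hardt and Price, 2014) with Frank–Wolfe steps, which Talwar, Thakurta and Zhang (2015) use for private optimization over $\ell_1$ balls.

## 3 Preliminary

### 3.1 Notation

For a matrix $A$, we write $\|A\|$ for the spectral norm, $\|A\|_F$ for the Frobenius norm, $|A|_\infty$ for the largest absolute entry, and $\|A\|_1$ for the largest absolute row sum. For symmetric $A$, $\|A\|\le\|A\|_1$. Vector norms are written $|v|_p$. We take $\varepsilon\in(0,1)$ and $\delta,\beta\in(0,1/2]$, and set
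$$L=\log\frac{10nd}{\beta\delta}.$$
"With high probability" means with probability at least $1-\beta/10$. We count a quadratic or semidefinite program of polynomial size as a polynomial-time step, measure running time in expectation, and ignore numerical precision.

### 3.2 Differential Privacy

Datasets $X,X'\in(\mathbb R^d)^n$ are neighbors if they differ in one sample. Two laws are $(\varepsilon,\delta)$-indistinguishable if each gives every event at most $e^\varepsilon$ times its probability under the other, plus $\delta$. An algorithm is $(\varepsilon,\delta)$-DP if its output laws on all pairs of neighbors are $(\varepsilon,\delta)$-indistinguishable.

We use basic composition and the Laplace and Gaussian mechanisms (Dwork and Roth, 2014). In particular, Gaussian noise with standard deviation at least $\sqrt{2L}/\varepsilon$ times the $\ell_2$ sensitivity gives $(\varepsilon,\delta)$-DP. If the Rényi divergences of order $a>1$ between two laws are at most $\varepsilon_0$ in both directions, the laws are $(\varepsilon_0+\log(1/\delta)/(a-1),\delta)$-indistinguishable (Mironov, 2017).

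### 3.3 Preliminary Assumptions

Privacy will hold for all datasets. For accuracy, we use the standard model.

**Assumption 3.1.** The samples $x_1,\dots,x_n$ are i.i.d. $\mathcal N(0,\Sigma)$. The matrix $\Omega=\Sigma^{-1}$ has at most $k$ nonzero entries per row and satisfies $I\preceq\Omega\preceq\kappa I$.

Constants $c,C,C_1,\dots$ depend only on $\kappa$. Each $C_i$ is chosen large enough given the preceding ones. We use three standard facts (Vershynin, 2018), each failing with probability at most $e^{-10L}$.

- **(F1)** A centered Gaussian vector $G$ satisfies $|G|_2^2\le CL\,\mathbb E|G|_2^2$.
- **(F2)** Consider the product of two centered jointly Gaussian variables with standard deviations $a,b$. The average of $N\ge L$ independent copies is within $Cab\sqrt{L/N}$ of its mean.
- **(F3)** The empirical covariance of $N\ge dL$ samples is within $C\sqrt{dL/N}$ of $\Sigma$ in spectral norm.

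No proof uses these facts more than $(10nd)^4$ times, so all uses hold together with high probability.

## 4 Stable Debiasing Algorithm

Set $B=C_1\sqrt L$, $\Delta=2B^2/n$ and $H=\lceil4L/\varepsilon\rceil$. Let $\psi$ clip a number to $[-B,B]$, and let $\varphi(y)=\int_0^y\psi$ be the Huber loss. The algorithm has two modes.

- **Sparse mode:** $s=\lceil2000\kappa^2k\rceil$, $\ \lambda=C_2\big(\sqrt{L/n}+\sqrt kL^{5/2}/(n\varepsilon)\big)$, $\ \nu=1$.
- **Dense mode:** $s=d$, $\ \lambda=0$, $\ \nu=(n-d+1)/n$.

Put $r=64\kappa s\Delta$ and $\gamma=\Delta+B\sqrt{\Delta r}$. In sparse mode, the choice of $C_2$ ensures $\lambda\ge4H\gamma\ge16\Delta$. Throughout this section, we assume
$$\kappa s(\lambda+H\Delta)\le2^{-8}.\tag{1}$$

> **Algorithm 1: Stable debiasing**
>
> 1. Clip every coordinate of every sample to $[-B,B]$. Let $S=\frac1n\sum_tx_tx_t^\top$.
> 2. For each $j\in[d]$, compute a minimizer $\theta_j$ of
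> $$F_j(\theta)=\frac1n\sum_t\varphi(x_t^\top\theta)-e_j^\top\theta+\lambda|\theta|_1.$$
> If some $F_j$ has no minimizer, return $Y=0$.
> 3. Return the symmetric matrix $Y$ with the following entries, clipped to $[-\kappa,\kappa]$:
> $$Y_{ij}=\nu\Big(e_j^\top\theta_i+e_i^\top\theta_j-\frac1n\sum_t\psi(x_t^\top\theta_i)\psi(x_t^\top\theta_j)\Big).$$

Define the residual $g_j(\theta)=e_j-\frac1n\sum_tx_t\psi(x_t^\top\theta)$. Optimality means that $g_j(\theta_j)\in\lambda\,\partial|\theta_j|_1$, so $|g_j(\theta_j)|_\infty\le\lambda$.

### 4.1 Stability Proof

We certify stability by conditions that loosen by one step whenever a sample changes.

**Definition 4.1.** A dataset is *$h$-regular* if every $F_j$ has a minimizer $\theta_j$ and:

- **(R1)** Some symmetric $A\succeq I/(2\kappa)$ satisfies $|S-A|_\infty\le\lambda+h\Delta$.
- **(R2)** For each $j$, at most $h$ indices $t$ have $|x_t^\top\theta_j|>B(1/2+hr)$.
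- **(R3)** For each $j$, at most $s$ coordinates of $g_j(\theta_j)$ exceed $\lambda/4+h\gamma$ in absolute value.

Let $h(X)$ be the least $h\in\{0,\dots,H\}$ for which $X$ is $h$-regular, or $H+1$ if there is none.

**Lemma 4.1.** *The score $h(X)$ is computable in polynomial time. For all neighbors $X,X'$, we have $|h(X)-h(X')|\le1$. If $h(X)\le H$, then $|Y(X)-Y(X')|_\infty\le2\Delta$.*

The fitted columns can move by order $s\Delta$ in $\ell_1$. In $Y$, this movement is multiplied by quantities of order $\lambda+H\Delta$, so (1) removes the factor $s$. Appendix A gives the proof.

### 4.2 Error Proof

Gaussian data satisfy the strictest form of these conditions.

**Lemma 4.2.** *Under Assumption 3.1, with high probability, $h(X)=0$ and*
$$|Y-\Omega|_\infty\le\eta:=C_3\big(\sqrt{L/n}+k\lambda^2\big).$$

## 5 Pruning Stable Matrices

### 5.1 Randomized Pruning

We now release $Y$. A weak entry will usually be deleted and occasionally be reported with a large value, which nearly preserves its expectation. Set
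$$a=1+\frac{4L}{\varepsilon},\qquad w=20a\Delta,\qquad\sigma=80\Delta\sqrt{\frac{adk}{\varepsilon}},\qquad b=\sigma\sqrt{\frac kL},$$
and let $f(y)=w\log(1+e^{y/w-10L})$.

> **Algorithm 2: Randomized pruning**
>
> 1. Let $t_i$ be the $(k+1)$-st largest absolute entry in row $i$ of $Y$, with $t_i=0$ if $k=d$. Set
> $$M_{ij}=\operatorname{sign}(Y_{ij})\big(|Y_{ij}|-\max\{t_i,t_j\}\big)_+.$$
> 2. Independently for each $i\le j$ and each sign $\pm$, put $u=f(\pm M_{ij})$. Draw a $\mathrm{Poisson}(u^2/\sigma^2)$ number of independent exponential *marks* with mean $\sigma^2/u$. Let $Z_{ij}^\pm$ be the sum of the marks that are at most $b$.
> 3. Return the symmetric matrix with $\hat M_{ij}=Z_{ij}^+-Z_{ij}^-$.

**Lemma 5.1.** *For symmetric inputs, Algorithm 2 has the following properties.*

1. *Each row of $M$ has at most $k$ nonzero entries. If $|Y-\Omega|_\infty\le\eta$, then $|M-\Omega|_\infty\le2\eta$ and $\|M-\Omega\|_1\le4k\eta$.*
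2. *If $|Y-Y'|_\infty\le2\Delta$, the two outputs are $(\varepsilon/2,\delta)$-indistinguishable.*
3. *With high probability, $\|\hat M-M\|\le Ck\sqrt d\,L^3/(n\varepsilon)$.*

### 5.2 Estimation Error from Pruning

The *basic estimator* returns $\hat M$ if (1) holds and $h(X)+\mathrm{Lap}(2/\varepsilon)\le H/2$. Otherwise it returns $I$.

**Theorem 5.2.** *In either mode, the basic estimator $\hat\Omega$ is $(\varepsilon,\delta)$-DP and runs in polynomial time. In sparse mode, under Assumption 3.1, with probability at least $1-\beta$,*
$$\|\hat\Omega-\Omega\|\le C\left(k\sqrt{\frac Ln}+\frac{k\sqrt d\,L^3}{n\varepsilon}\right).$$
*If (1) holds, then also $\|\hat\Omega-\Omega\|_F\le C\big(\sqrt{dkL/n}+dkL^3/(n\varepsilon)\big)$.*

When only the graph is needed, the factor $\sqrt d$ disappears.

**Corollary 5.3.** *Suppose in addition that all nonzero off-diagonal entries of $\Omega$ have magnitude at least a known $\mu\in(0,1]$. A polynomial-time $(\varepsilon,\delta)$-DP algorithm recovers the graph exactly with probability at least $1-\beta$ whenever*
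$$n\ge C\Big(L(k^2+\mu^{-2})+L^{5/2}(k^2+\mu^{-1})/\varepsilon\Big).$$

The proofs for this section are in Appendix B.

## 6 Estimation of High-Degree Graphs

For $k>\sqrt d$, the term $k/\sqrt n$ should become $\sqrt{d/n}$. The excess comes from $N^*=\Omega-M$. In dense mode, $\|N^*\|_1\le R:=4k\eta=4C_3k\sqrt{L/n}$. We learn $N^*$ from a second set of $n$ samples. Because its row sums are bounded, sketches with about $R^2/\alpha^2$ columns suffice to find descent directions.

Set
$$\alpha=C_5L^4\Big(\sqrt{\frac dn}+\frac{k\sqrt d}{n\varepsilon}\Big),\quad q=1+\lceil\log_2d\rceil,\quad p=2q,\quad\iota=\frac1{400q},\quad\xi=\frac{\iota\alpha}{\sqrt{2\kappa}},$$
$$K=\lceil2\kappa\log(\kappa n)\rceil,\qquad T=\lceil C_4LR^2/\alpha^2\rceil,\qquad\Lambda=C_4L^{3/2}d\sqrt T.$$
Let $\operatorname{clip}_\Lambda$ project onto the Frobenius ball of radius $\Lambda$. The number of batches needed below does not depend on the data. We split the new samples into that many batches of the largest possible equal size $m$.

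> **Algorithm 3: Correction by sketching**
>
> If $\alpha>1$, return $I$. Otherwise let $\hat M$ be the output of the basic estimator in dense mode, and set $N=0$ and $\rho=R$. While $\rho\ge\alpha$:
>
> 1. Draw a standard Gaussian matrix $V_0\in\mathbb R^{d\times T}$.
> 2. For $i=1,\dots,q$, set $U_0=0$. For $l=1,\dots,K$, take a fresh batch and a fresh standard Gaussian matrix $G$, and set
> $$U_l=V_{i-1}+U_{l-1}-\frac1m\sum_{x\in\text{batch}}\operatorname{clip}_\Lambda(xx^\top U_{l-1})+\xi G.$$
> Then set $V_i=(U_K-(\hat M+N)V_{i-1})/\rho$.
> 3. Choose a symmetric $D$ maximizing $\langle D,V_qV_{q-1}^\top\rangle$ subject to $\|D\|\le2$ and $\|N+\rho D\|_1\le R$.
> 4. Update $N\leftarrow N+\rho D/(16p)$, and then $\rho\leftarrow(31/32)^{1/p}\rho$.
>
> Return $\hat\Omega=\hat M+N$.

Convexity preserves $\|N\|_1\le R$, so step 3 is always feasible.

**Theorem 6.1.** *Let $k\ge\sqrt d$. Algorithm 3 is $(\varepsilon,\delta)$-DP, uses $2n$ samples, and runs in polynomial time. Under Assumption 3.1, with probability at least $1-\beta$,*
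$$\|\hat\Omega-\Omega\|\le CL^4\left(\sqrt{\frac dn}+\frac{k\sqrt d}{n\varepsilon}\right).$$

The proof is in Appendix C.

## 7 Lower Bounds

For the sampling term, we adapt the mixture argument of Cai and Zhou (2012) and Cai, Liu and Zhou (2016) to all parameter ranges. For the privacy term, we use the score attack of Cai, Wang and Zhang (2023). Kumar et al. (2026) prove the analogous privacy bound for covariance matrices. Both of our proofs are in Appendix D.

**Lemma 7.1.** *Let $\kappa\ge3$. Suppose an estimator has spectral error at most $\alpha$ with probability at least $2/3$, for every $\Omega$ in Assumption 3.1. Then*
$$\alpha\ge c\min\{1,\ k/\sqrt n,\ \sqrt{d/n}\}.$$
*If it is also $(\varepsilon,\delta)$-DP with $\delta\le\varepsilon^2/(dk)$, then*
$$\alpha\ge c\min\{1,\ k\sqrt d/(n\varepsilon)\}.$$

Combining this with Theorem 5.2 for $k\le\sqrt d$ and Theorem 6.1 for larger $k$ gives our main result.

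**Theorem 7.2.** *Fix $\kappa\ge3$, take $\beta=1/3$, and let $\delta\le\varepsilon^2/(dk)$. Let $\alpha^*$ be the minimax spectral error of $(\varepsilon,\delta)$-DP estimators under Assumption 3.1, at success probability $2/3$. For all $n$ and all $1\le k\le d$,*
$$c\min\{1,\mathcal E\}\le\alpha^*\le C\min\{1,L^4\mathcal E\},\qquad\mathcal E=\frac{\min\{k,\sqrt d\}}{\sqrt n}+\frac{k\sqrt d}{n\varepsilon}.$$
*The upper bound is attained in polynomial time.*

## 8 Conclusion

We have determined the private minimax spectral error for well-conditioned Gaussian graphical models of every degree, up to logarithmic factors. Debiasing, normally used to construct confidence intervals, also reduces sensitivity to that of a bounded average. It would be interesting to know whether the same holds for Ising models.

**Limitations.** We do not determine the exact logarithmic factors or the optimal dependence on $\kappa$. The algorithms need $k$ and the eigenvalue bounds as inputs. The lower bound on the privacy term requires polynomially small $\delta$. We have not evaluated the estimators empirically.

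## A Proofs of Stability and Error

### A.1 Proof of Lemma 4.1

Let $X$ be $h$-regular with $h\le H$, and use primes for quantities computed from a neighbor $X'$. Clipping gives
$$|S-S'|_\infty\le\Delta,\qquad|g_j(\theta)-g_j'(\theta)|_\infty\le\Delta\quad\text{for all }\theta.$$
In particular, $F_j'-F_j$ is $\Delta$-Lipschitz in $\ell_1$. By (1), we have $(H+1)r\le1/2$ and $r(\lambda+H\Delta)\le\Delta/4$.

**Movement of the minimizers.** Fix $j$, and write $\theta=\theta_j$ and $g=g_j(\theta_j)$. Let $J=\{l:|g_l|>\lambda/2\}$ in sparse mode and $J=[d]$ in dense mode. Then $|J|\le s$, where in sparse mode we use (R3) and $H\gamma\le\lambda/4$. Optimality forces $\theta$ to vanish outside $J$. Therefore, for every $v$,
$$\lambda|\theta+v|_1-\lambda|\theta|_1-g^\top v\ge\tfrac\lambda2|v_{J^c}|_1.$$

Suppose $|v|_1\le r$. By (R2), for all but $H$ indices $t$, both $x_t^\top\theta$ and $x_t^\top(\theta+v)$ lie in $[-B,B]$, where $\varphi$ is quadratic. Using convexity for the other indices, and then (R1),
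$$\begin{aligned}F_j(\theta+v)-F_j(\theta)&\ge\tfrac12v^\top Sv-\tfrac{HB^2}{2n}|v|_1^2+\tfrac\lambda2|v_{J^c}|_1\\&\ge\frac{|v|_2^2}{4\kappa}+\tfrac\lambda2|v_{J^c}|_1-(\lambda+H\Delta)|v|_1^2.\end{aligned}$$
If $|v_J|_1\ge|v|_1/2$, the first term is at least $|v|_1^2/(16\kappa s)$. Otherwise we are in sparse mode, and the second term is at least $4\Delta|v|_1\ge|v|_1^2/(16\kappa s)$. By (1),
$$F_j(\theta+v)-F_j(\theta)\ge\frac{|v|_1^2}{32\kappa s}\qquad(|v|_1\le r).$$
Thus $\theta$ is the unique minimizer of $F_j$. On the sphere $|v|_1=r$, we get $F_j'(\theta+v)-F_j'(\theta)\ge2\Delta r-\Delta r>0$. By convexity, $F_j'$ has a minimizer, and every minimizer satisfies
$$|\theta_j'-\theta_j|_1\le r.\tag{2}$$

**Movement of the score.** Let $v=\theta_j'-\theta_j$. Monotonicity of the subdifferential gives $v^\top(g_j'(\theta_j')-g_j(\theta_j))\ge0$. Since $\psi$ is nondecreasing and 1-Lipschitz,
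$$\frac1n\sum_t\big(\psi(x_t^\top\theta_j')-\psi(x_t^\top\theta_j)\big)^2\le v^\top\big(g_j(\theta_j)-g_j(\theta_j')\big)\le\Delta r.\tag{3}$$
By Cauchy–Schwarz, $|g_j'(\theta_j')-g_j(\theta_j)|_\infty\le\Delta+B\sqrt{\Delta r}=\gamma$. By (2), $x_t^\top\theta_j$ moves by at most $Br$ for each shared sample. Hence $X'$ is $(h+1)$-regular, and $h(X')\le h(X)+1$. This inequality is trivial if $h(X)=H+1$, so the score has sensitivity one.

Uniqueness shows that it suffices to check regularity at the computed minimizers. Finding them is a quadratic program, and (R1) is a semidefinite feasibility problem.

**Movement of $Y$.** The factor $\nu\le1$ and the final clipping cannot increase differences. Replacing one sample while holding the columns at $\theta_i',\theta_j'$ changes $Y_{ij}$ by at most $\Delta$. It remains to change the columns on the dataset $X$.

Put $u=\theta_i'-\theta_i$, $v=\theta_j'-\theta_j$, $y_t=\psi(x_t^\top\theta_i)$ and $z_t=\psi(x_t^\top\theta_j)$. Define $y_t',z_t'$ using the primed columns. The change is
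$$\Big[e_j^\top u-\frac1n\sum_t(y_t'-y_t)z_t\Big]+\Big[e_i^\top v-\frac1n\sum_ty_t(z_t'-z_t)\Big]-\frac1n\sum_t(y_t'-y_t)(z_t'-z_t).$$
By (3), the last term has magnitude at most $\Delta r$. We have $y_t'-y_t=x_t^\top u$ except at $H$ indices at most, where the discrepancy is at most $Br$. The first bracket is therefore within $HB^2r/n=H\Delta r/2$ of $u^\top g_j(\theta_j)$, whose magnitude is at most $\lambda r$. The second bracket is symmetric. Altogether,
$$|Y_{ij}-Y_{ij}'|\le\Delta+2\lambda r+H\Delta r+\Delta r\le\Delta+2r(\lambda+H\Delta)\le2\Delta.\qquad\square$$

### A.2 Proof of Lemma 4.2

By (F1), no sample coordinate is clipped and $|\Omega x_t|_\infty\le B/4$ for all $t$.

**Sparse mode.** By (F2), each of $|S-\Sigma|_\infty$, $|S\Omega-I|_\infty$ and $|\Omega S\Omega-\Omega|_\infty$ is at most $C\sqrt{L/n}\le\lambda/8$. Thus (R1) holds with $A=\Sigma$ and $h=0$.

Let $\omega_j=\Omega e_j$. If $|v|_1\le1/4$, then $|x_t^\top(\omega_j+v)|\le B/2$ for all $t$. Since $\omega_j$ is $k$-sparse,
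$$\begin{aligned}F_j(\omega_j+v)-F_j(\omega_j)&\ge\frac{|v|_2^2}{2\kappa}-\frac\lambda{16}|v|_1^2-\frac\lambda8|v|_1+\lambda|v|_1-2\lambda\sqrt k|v|_2\\&\ge\frac{|v|_2^2}{4\kappa}+\frac\lambda2|v|_1-4\kappa k\lambda^2.\end{aligned}$$
By (1), this is positive when $|v|_1=1/4$. So a minimizer $\theta_j=\omega_j+v_j$ exists, and every minimizer has
$$|v_j|_1\le8\kappa k\lambda\le\tfrac14,\qquad|v_j|_2^2\le16\kappa^2k\lambda^2.$$
This proves (R2) with $h=0$. Next,
$$g_j(\theta_j)=(e_j-S\omega_j)-(S-\Sigma)v_j-\Sigma v_j.$$
The first two terms contribute at most $5\lambda/32$ to each coordinate. Since $|\Sigma v_j|_2\le|v_j|_2$, at most $16(32/3)^2\kappa^2k\le s$ coordinates of the third exceed $3\lambda/32$ in magnitude. This proves (R3). Finally, before clipping,
$$Y_{ij}-\Omega_{ij}=(\Omega-\Omega S\Omega)_{ij}+v_i^\top g_j(\theta_j)+v_j^\top(e_i-S\omega_i),$$
which has magnitude at most $C\sqrt{L/n}+16\kappa k\lambda^2$.

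**Dense mode.** Condition (1) gives $n\ge2^{11}C_1^2dL^2$. By (F3), every $S_{-t}=S-x_tx_t^\top/n$ is at least $I/(2\kappa)$, and hence so is $S$. The Sherman–Morrison formula gives
$$|e_j^\top S^{-1}x_t|\le|e_j^\top S_{-t}^{-1}x_t|.$$
Since $x_t$ is independent of $S_{-t}$, (F1) bounds the right side by $B/2$. Consequently $g_j(S^{-1}e_j)=0$, so $S^{-1}e_j$ minimizes $F_j$. Condition (R3) is vacuous because $s=d$. Thus $h(X)=0$, and $Y=\nu S^{-1}$ before clipping.

For fixed $v\ne0$, the ratio $n\,v^\top\Omega v/v^\top S^{-1}v$ has the $\chi^2_{n-d+1}$ law (Muirhead, 1982, Theorem 3.2.12). By (F2), $|v^\top(\nu S^{-1}-\Omega)v|\le C\sqrt{L/n}$ for all $v=e_i\pm e_j$. Polarization gives the entrywise bound.

In both modes, clipping cannot increase the error, because $|\Omega|_\infty\le\kappa$. $\square$

## B Randomized Pruning Proofs

### B.1 Proof of Lemma 5.1

**Part 1.** At most $k$ entries of row $i$ exceed $t_i$ in magnitude. If $|Y-\Omega|_\infty\le\eta$, sparsity of $\Omega$ gives $t_i\le\eta$, so $|M-\Omega|_\infty\le2\eta$. Each row of $M-\Omega$ has at most $2k$ nonzero entries.

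**Part 2.** Order statistics are 1-Lipschitz in the maximum norm, so $|M-M'|_\infty\le4\Delta$. The function $f$ is positive and 1-Lipschitz, and $\log f$ is $(1/w)$-Lipschitz. Corresponding parameters $u,u'$ therefore satisfy $|u-u'|\le4\Delta$ and $|\log(u/u')|\le1/(5a)$. Thus $z=u/u'$ satisfies $|z-1|\le1/(4a)$.

The marks form a Poisson process on $(0,\infty)$ with intensity
$$\pi_u(y)=u^3\sigma^{-4}e^{-uy/\sigma^2}.$$
The likelihood ratio of the two processes is $e^{\int(\pi_{u'}-\pi_u)}\prod_y\pi_u(y)/\pi_{u'}(y)$, with the product taken over the marks. Taking its $a$-th moment shows that their Rényi divergence $D_a$ satisfies
$$(a-1)D_a=\int\big(\pi_u^a\pi_{u'}^{1-a}-a\pi_u+(a-1)\pi_{u'}\big)=\frac{u'^2}{\sigma^2}\big(Q(z)-az^2+a-1\big),$$
where $Q(z)=z^{3a}/(1+a(z-1))$. The last bracket and its derivative vanish at $z=1$. For $|z-1|\le1/(4a)$ and $a\ge5$,
$$Q\le\tfrac43e^{3/4},\qquad|(\log Q)'|\le2.4a,\qquad(\log Q)''\le\tfrac{16}9a^2.$$
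Hence $Q''\le25a^2$, and Taylor's theorem gives $D_a\le25a(u-u')^2/\sigma^2$.

At most $4dk$ of the independent processes differ between the two inputs. Their total divergence is at most $1600adk\Delta^2/\sigma^2=\varepsilon/4$, in either direction. Since $\log(1/\delta)/(a-1)\le\varepsilon/4$, the claim follows.

**Part 3.** We have $f(0)\le we^{-10L}$ and $w^2/\sigma^2\le L$. So, except with probability $2d^2Le^{-20L}$, no zero entry of $M$ receives a mark. It remains to treat the support of $M$.

Direct integration gives $\int y\pi_u=u$ and $\int y^2\pi_u=2\sigma^2$. Discarding marks above $b$ therefore changes each mean by at most $2\sigma^2/b$. Also, $|f(y)-y_+|\le10Lw$. The bias on the support thus has spectral norm at most $k(20Lw+4\sigma^2/b)$.

Let $W_{ij}=\hat M_{ij}-\mathbb E\hat M_{ij}$. The compound Poisson formula and the inequality $e^y-1-y\le y^2$ for $|y|\le1$ give
$$\log\mathbb Ee^{tW_{ij}}\le4\sigma^2t^2\qquad(|t|\le1/b).$$
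Put $A_{ij}=e_ie_j^\top+e_je_i^\top$ for $i<j$ and $A_{ii}=e_ie_i^\top$. Their eigenvalues lie in $\{0,\pm1\}$, so
$$\log\mathbb E\exp(\pm W_{ij}A_{ij}/b)\preceq(4\sigma^2/b^2)A_{ij}^2.$$
Over the support, $\sum_{i\le j} A_{ij}^2\preceq kI$. For independent symmetric matrices $Z_l$, Tropp (2012, Theorem 3.6) gives
$$\mathbb P\Big(\lambda_{\max}\big(\textstyle\sum_lZ_l\big)\ge y\Big)\le e^{-y/b}\operatorname{tr}\exp\Big(\sum_l\log\mathbb Ee^{Z_l/b}\Big).$$
Taking $y=10bL$, the centered part has norm at most $10\sigma\sqrt{kL}$, except with probability $2de^{-6L}$. In total,
$$\|\hat M-M\|\le14\sigma\sqrt{kL}+20kLw\le\frac{Ck\sqrt d\,L^3}{n\varepsilon}.\qquad\square$$

### B.2 Proof of Theorem 5.2

If (1) fails, the output is the constant $I$. In sparse mode, this implies $k\lambda\ge c$, so the spectral bound follows from $\|I-\Omega\|\le\kappa$. Now assume (1), and fix neighbors $X,X'$.

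If either score is at most $H$, Lemmas 4.1 and 5.1 make the pruned outputs $(\varepsilon/2,\delta)$-indistinguishable. The test is $\varepsilon/2$-DP, so composition applies. If both scores equal $H+1$, both runs return $I$ except with probability at most $e^{-L}\le\delta$. This proves privacy. The expected number of marks is polynomial because $|Y|_\infty\le\kappa$.

Under Assumption 3.1, Lemma 4.2 gives $h(X)=0$, and the test passes with high probability. In sparse mode, (1) gives $\eta\le C\lambda$. Hence $\|M-\Omega\|\le Ck\lambda$ and $\|M-\Omega\|_F\le C\sqrt{dk}\,\lambda$. Add Part 3 of Lemma 5.1, using $k\le d$ and $\|\cdot\|_F\le\sqrt d\|\cdot\|$. $\square$

### B.3 Proof of Corollary 5.3

Use sparse mode. By the arithmetic-geometric mean inequality, the sample bound implies $n\ge CLk/\mu$ and $n\varepsilon\ge CL^{5/2}k/\sqrt\mu$. It therefore ensures (1), $\eta\le\mu/4$ and $\mu\ge64\Delta L/\varepsilon$.

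Run the same test on $h(X)$. If it passes, compute $\zeta=\min_{i<j}\big||Y_{ij}|-\mu/2\big|$. Release the graph $\{ij:|Y_{ij}|>\mu/2\}$ if $\zeta+\mathrm{Lap}(4\Delta/\varepsilon)>\mu/8$, and abstain in all other cases.

Suppose $|Y-Y'|_\infty\le2\Delta$. If the two graphs agree, this step is a post-processing of a Laplace mechanism with parameter $\varepsilon/2$. If they differ, both margins are at most $2\Delta$, and each graph is released with probability at most $\delta$. Privacy follows as in B.2. On the event of Lemma 4.2, the graph is correct and $\zeta\ge\mu/4$, so each test passes with high probability. $\square$

## C Proof of Theorem 6.1

The claim is trivial if $\alpha>1$. Otherwise $n\ge C_5^2dL^8$, and $k\ge\sqrt d$ implies (1) in dense mode. Since $R/\alpha\le d$, there are at most $CL^2$ rounds and $CL^4$ batches. Thus $m\ge cn/L^4$, and $T$ is polynomially bounded.

**Privacy.** The first $n$ samples are protected by Theorem 5.2. Any other sample enters just one update, whose sensitivity given the earlier updates is $2\Lambda/m$. If the loop runs, then $R\ge\alpha$, and
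$$\frac{2\Lambda}m\cdot\frac{\sqrt{2L}}\varepsilon\le\frac{CL^7}\alpha\sqrt{\frac dn}\,\frac{k\sqrt d}{n\varepsilon}\le\frac{C\alpha}{C_5^2L}\le\xi.$$
That update is therefore $(\varepsilon,\delta)$-DP, and the subsequent steps do not use the sample again.

**Setup for accuracy.** Condition on the first stage succeeding, so that $\|N^*\|_1\le R$ and $\|\hat M-M\|\le Ck\sqrt dL^3/(n\varepsilon)$. We analyze the process without $\operatorname{clip}_\Lambda$, and show at the end that it coincides with Algorithm 3.

Write $\overline{\operatorname{tr}}=\operatorname{tr}/d$ and $[A]_t=(\overline{\operatorname{tr}}|A|^t)^{1/t}$. These normalized Schatten norms increase with $t$ and obey Hölder's inequality. Moreover, $[A]_p\le\|A\|\le2[A]_p$. We maintain the invariant
$$[E]_p\le1,\qquad E=(N^*-N)/\rho,$$
which holds initially. By (F3), all batch covariances are within $\vartheta=CL^{5/2}\sqrt{d/n}\le1/(2\kappa)$ of $\Sigma$. To analyze one round, condition on such batches and on the earlier rounds. The columns generated in this round are then i.i.d. copies of one centered Gaussian process.

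**Products with $\Omega$.** Write $S_l$ for the batch covariance and $V=V_{i-1}$. The inner recursion is
$$U_l-\Omega V=(I-S_l)(U_{l-1}-\Omega V)+(\Sigma-S_l)\Omega V+\xi G,$$
and $\|I-S_l\|\le1-1/(2\kappa)$. Summing geometric series gives $U_l=P_lV+Z_l$, where $P_l$ depends only on the batches and
$$\|P_l-\Omega\|\le\kappa\big(1-\tfrac1{2\kappa}\big)^l+2\kappa^2\vartheta.$$
The columns of $Z_l$ are Gaussian, independent of $V$, and have covariance at most $2\kappa\xi^2I$. Hence a column of $V_i$ satisfies $v_i=E_iv_{i-1}+z_i$, where $z_i$ has covariance at most $\iota^2I$ and
$$\|E_i-E\|\le\frac{1/n+2\kappa^2\vartheta+\|\hat M-M\|}\alpha\le\iota.$$

**Accuracy of the sketch.** For a random vector, put $\langle\!\langle v\rangle\!\rangle=(\mathbb E|v|_2^2/d)^{1/2}$. A product of at most $q$ matrices has $[\cdot]_2$ norm at most the product of their $[\cdot]_p$ norms. Expanding the recursion therefore gives, for $i\le q$,
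$$\langle\!\langle E^iv_0\rangle\!\rangle\le1,\qquad\langle\!\langle v_i-E^iv_0\rangle\!\rangle\le(1+\iota)^q-1+q\iota(1+\iota)^q\le\tfrac1{100}.$$
Let $\Gamma=V_qV_{q-1}^\top/(dT)$. For every symmetric $W$ with $\|W\|\le4$, Cauchy–Schwarz gives
$$\big|\langle W,\mathbb E\Gamma\rangle-\overline{\operatorname{tr}}(WE^{p-1})\big|\le4\big(\tfrac2{100}+\tfrac1{10^4}\big)\le\tfrac18.$$
Let $y$ and $y'$ list the coordinate standard deviations of $v_q$ and $v_{q-1}$. Both have Euclidean norm at most $1.01\sqrt d$. By (F2), all entries satisfy $|\Gamma_{ij}-\mathbb E\Gamma_{ij}|\le Cy_iy_j'\sqrt{L/T}/d$. Simultaneously for all symmetric $W$ with $\|W\|_1\le2R/\rho$, it follows that
$$|\langle W,\Gamma-\mathbb E\Gamma\rangle|\le C\sqrt{\frac LT}\,\frac{\|W\|_1|y|_2|y'|_2}d\le\frac18.$$

**Descent.** The matrix $E$ is feasible in step 3. Thus $W=D-E$ satisfies both norm bounds above, and $\langle W,\Gamma\rangle\ge0$. Consequently,
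$$\overline{\operatorname{tr}}(DE^{p-1})\ge\overline{\operatorname{tr}}E^p-\tfrac14.$$
Expand the $p$-th power, and bound the terms with at least two factors of $D$ by Hölder's inequality:
$$\overline{\operatorname{tr}}\Big(E-\frac D{16p}\Big)^p\le\overline{\operatorname{tr}}E^p-\frac{\overline{\operatorname{tr}}(DE^{p-1})}{16}+\Big(e^{1/8}-1-\frac18\Big)\le\frac{15}{16}+\frac1{64}+\frac1{64}=\frac{31}{32}.$$
This preserves the invariant. At termination, $\|N^*-N\|\le2\alpha$, so $\|\hat\Omega-\Omega\|\le3\alpha$.

**Clipping is inactive.** The bounds above give $\mathbb E\|U_l\|_F^2\le CdT$ under the stated conditioning. By (F1), $\|U_l\|_F^2\le CLdT$ throughout. Without conditioning on the batches, each sample $x$ is independent of the matrix $U_{l-1}$ that it multiplies. So (F1) also gives $|x|_2^2\le CLd$ and $|U_{l-1}^\top x|_2^2\le CL\|U_{l-1}\|_F^2$. On the intersection of these events, $\|xx^\top U_{l-1}\|_F\le\Lambda$ at every step, and the two processes coincide. A union bound finishes the proof. $\square$

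## D Proof of Lemma 7.1

### D.1 The Sampling Term

For $k\le6$, the usual two-point test on one diagonal entry gives $\alpha\ge c/\sqrt n$. For $k\ge7$, let
$$\ell=\big\lfloor\min\{(k-1)/6,\sqrt{d/2},\sqrt n\}\big\rfloor,\qquad\tau=\frac1{10\sqrt n}.$$
We draw an $\ell^2\times\ell^2$ matrix $\Theta$ with independent rows. Split its columns into $\ell$ groups of size $\ell$. Each row has a fair bit. If the bit is zero, the row is zero. Otherwise, the row has value $\tau$ at one independent uniform position in each group. Some column has at least $6\ell$ nonzero entries with probability at most $\ell^2(e/12)^{6\ell}\le10^{-3}$.

If every column has at most $6\ell$ nonzero entries, set
$$\Omega=2\begin{pmatrix}I&\Theta\\\Theta^\top&I\end{pmatrix}\oplus2I.$$
Otherwise set $\Omega=2I$. In the first case $\|\Theta\|\le\sqrt6\tau\ell\le1/2$, so Assumption 3.1 always holds.

Fix a row, and condition on the other rows having fewer than $6\ell$ nonzero entries in each column. Let $\Theta_0$ be the matrix with the fixed row set to zero. By its Neumann series, $W=(I-\Theta_0^\top\Theta_0)^{-1}$ has nonnegative entries and row sums at most 2. Let $p_u$ be the density of one sample when the fixed row is $u$. For two possible nonzero rows $u,v$, a Gaussian integral and the matrix determinant lemma give
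$$\Big(\int\frac{p_up_v}{p_0}\Big)^2=\frac{(1-u^\top Wu)(1-v^\top Wv)}{1-(u+v)^\top W(u+v)}\le1+8\tau^4\ell^2+4u^\top Wv.$$
Here we used $u^\top Wu,\ v^\top Wv\le2\tau^2\ell$, which also makes the denominator at least $1/2$.

For fixed $v$, the vector $2n\tau Wv$ has entries in $[0,0.04]$ and sum at most $0.04\ell$. Independence across groups and $e^y\le1+2y$ on $[0,1]$ give $\mathbb E_ue^{2nu^\top Wv}\le e^{0.08}$. The two laws of the $n$ samples, given the two values of the bit, therefore satisfy
$$1+\chi^2=\mathbb E_{u,v}\Big(\int\frac{p_up_v}{p_0}\Big)^n\le e^{4n\tau^4\ell^2+0.08}\le1.09.$$
Their total variation distance is at most $0.15$. Every estimate of this bit thus errs with probability at least $0.999\cdot0.85/2>0.42$.

Suppose $\alpha\le\tau\ell/10$. Let $\hat\Theta$ be half the corresponding block of $\hat\Omega$, and estimate the bits by rounding $\hat\Theta\mathbf1/(\tau\ell)$. When the estimator succeeds, $|(\hat\Theta-\Theta)\mathbf1|_2\le\tau\ell^2/20$, so at most a $0.01$ fraction of the bits are wrong. The expected error fraction is at most $0.001+1/3+0.01<0.42$, a contradiction. Hence $\alpha>\ell/(100\sqrt n)$.

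### D.2 The Privacy Term

Consider symmetric matrices supported on $\lfloor d/k\rfloor$ disjoint diagonal blocks of size $k$. This space has dimension $P\in[dk/4,dk]$. Fix a Frobenius-orthonormal basis $(A_e)$, draw $g\sim\mathcal N(0,I_P)$, and set
$$\tau=\min\Big\{\frac{c_0}{\sqrt k},\frac{\sqrt P}{40n\varepsilon}\Big\},\qquad\Theta=\tau\sum_eg_eA_e,\qquad\Omega=2I+\sin\Theta.$$
The sine is applied to the eigenvalues. It preserves the blocks and is 1-Lipschitz in Frobenius norm. Assumption 3.1 holds. Since $|\sin y-y|\le y^2$ and Gaussian fourth moments give $\mathbb E\operatorname{tr}\Theta^4\le C\tau^4kP$, a small absolute constant $c_0$ ensures
$$\mathbb E\|\sin\Theta-\Theta\|_F\le\tau\sqrt P/100.$$

Suppose that, for every $g$, the estimator has Frobenius error at most $\tau\sqrt P/100$ with probability at least $2/3$. Let $\hat g_e=\langle A_e,\hat\Omega-2I\rangle/\tau$, and let $u$ be a unit vector with $u^\top\hat g=|\hat g|_2$. We have $u^\top g\ge|g|_2-2|\hat g-g|_2$, which we use on success, and $u^\top g\ge-|g|_2$, which we use on failure. Since $\mathbb E|g|_2\ge\sqrt{2P/\pi}$,
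$$\mathbb E\,u^\top g\ge\tfrac13\mathbb E|g|_2-0.04\sqrt P\ge\sqrt P/5.\tag{4}$$

Let $p_g$ be the sample density and $s_g(x)=\nabla_g\log p_g(x)$. Gaussian integration by parts gives
$$\mathbb E\,u^\top g=\mathbb E\operatorname{div}_g\mathbb E[u\mid g]=\sum_{t=1}^n\mathbb E\,u^\top s_g(x_t).\tag{5}$$
In any unit direction, the derivative $\dot\Omega$ has Frobenius norm at most $\tau$. The score in that direction is $\frac12(\operatorname{tr}(\Sigma\dot\Omega)-x^\top\dot\Omega x)$, which has mean zero and variance at most $\tau^2$.

Fix $g$ and $t$, and put $Z=u^\top s_g(x_t)$. Let $Z'=u'^\top s_g(x_t)$, where $u'$ is computed after replacing $x_t$ by an independent copy. Then $\mathbb EZ'=0$, $\mathbb EZ'^2\le\tau^2$ and $\mathbb EZ^2\le P\tau^2$. Privacy gives
$$\mathbb P(Z>y)\le e^\varepsilon\mathbb P(Z'>y)+\delta,\qquad\mathbb P(Z<-y)\ge e^{-\varepsilon}\mathbb P(Z'<-y)-\delta.$$
Integrate over $0\le y\le y_0=\tau P/\varepsilon$, and bound the remaining tails by Chebyshev's inequality. Since $\delta\le\varepsilon^2/P$,
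$$\mathbb EZ\le(e^\varepsilon-e^{-\varepsilon})\frac\tau2+2\delta y_0+\frac{2P\tau^2}{y_0}\le6\varepsilon\tau.$$
Equations (4) and (5) now give $\sqrt P/5\le6n\varepsilon\tau\le0.15\sqrt P$, a contradiction. Therefore $\alpha\sqrt d>\tau\sqrt P/100$, which gives $\alpha\ge c\min\{1,k\sqrt d/(n\varepsilon)\}$. $\square$
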